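# An Entropy Criterion for Perimeter Optimization in the Planar Skorokhod Embedding Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the simply connected domains whose Brownian exit distribution has real marginal $\mu$, we seek one of least conformal perimeter. Boudabra proved that a minimizer exists provided that some competitor has finite perimeter, and left open which laws admit such a competitor.

We settle this question: a finite-perimeter minimizer exists if and only if an explicit entropy $\mathcal E(\mu)$ is finite. We also determine the least perimeter to leading order. It is asymptotic to $\frac4\pi\mathcal E(\mu)$ when the entropy is large relative to the width of the support.

Gross's embedding obeys the same estimates. It therefore has finite perimeter whenever any embedding does, and it is asymptotically optimal. Finally, we construct nonconvex Gross domains that are the unique minimizers for their laws.

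**2020 Mathematics Subject Classification.** Primary 49Q10, 60J65; Secondary 30C70, 30H10, 42A50.

**Keywords.** Planar Skorokhod embedding, conformal perimeter, Szegő condition, Brownian symmetrization, Hardy spaces.

## 1. Introduction and Problem Formulation

Run a planar Brownian motion $(Z_t)$ from the origin until the time $\tau_U$ at which it leaves a domain $U$. Given a centered law $\mu$, the planar Skorokhod embedding problem consists in finding $U$ such that $\operatorname{Re}Z_{\tau_U}$ has law $\mu$. Gross [8] produced a canonical solution $U^G_\mu$. The operation $\mathfrak B$ that replaces a solution by the Gross domain of the same law is called Brownian symmetrization [3]. It does not increase the Skorokhod energy [1]. By results of Pruss and of Boudabra, reviewed in [2, §1], it does not increase the area either.

In all that follows, **$\mu$ is centered, has bounded support and is not a point mass**. We write $[a,b]$ for the convex hull of its support and put $d=b-a$. Its distribution function is $F$, its increasing quantile is $Q$, and $\rho$ is the density of its absolutely continuous part. A singular part is allowed.

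Let $\mathcal C(\mu)$ be the class of simply connected solutions. For $U\in\mathcal C(\mu)$, let $f_U:\mathbb D\to U$ be the Riemann map with $f_U(0)=0$ and $f_U'(0)>0$. Then $\operatorname{Re}f_U(e^{it})$ has law $\mu$ under $dt/2\pi$. Following [2], we study
$$
m_{\rm c}(\mu)=\inf_{U\in\mathcal C(\mu)}\operatorname{Per}_{\rm c}(U),\qquad \operatorname{Per}_{\rm c}(U)=2\pi\|f_U'\|_{\mathbf H^1}.
$$
The Gross map $g$ is the function in $\mathbf H^2$ with $g(0)=0$ and real boundary values
$$
q(t)=Q(1-|t|/\pi),\qquad |t|<\pi .
$$
By [8], it is univalent and $U_\mu^G=g(\mathbb D)$ belongs to $\mathcal C(\mu)$.

The main theorem of [2] is conditional.

**Theorem A** ([2, Theorem 3.1]). *If $m_{\rm c}(\mu)<\infty$, then the infimum is attained.*

The same paper gives tests for this hypothesis. It is necessary that $U^G_\mu$ be bounded and that $\rho>0$ almost everywhere on $[a,b]$. For absolutely continuous laws, it is sufficient that $\int_a^b\log(1+1/\rho)<\infty$. It is also shown there that $U_\mu^G$ can fail to be a minimizer, but is the only one when it is bounded and convex. Several questions are raised in [2, §7], and we obtain the following answers.

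| Question | Answer |
|---|---|
| Which laws have $m_{\rm c}(\mu)<\infty$? | Those with $\mathcal E(\mu)<\infty$ (Theorem 3.1) |
| Does $m_{\rm c}(\mu)<\infty$ imply $\operatorname{Per}_{\rm c}(U^G_\mu)<\infty$? | Yes (Theorem 3.1, Corollary 3.2) |
| How does $m_{\rm c}(\mu)$ depend on $\mu$? | $m_{\rm c}=\frac4\pi\mathcal E+O(d+\sqrt{d\,\mathcal E})$ (Theorem 3.1) |
| Must an optimal Gross domain be convex? | No (Theorem 4.1) |

Two auxiliary lemmas, marked $\dagger$, are proved in the appendix. The letter $C$ denotes absolute constants, and $\asymp$ means comparability up to such constants. Lebesgue measure is written $|E|$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

## 2. Conformal perimeter and entropy

### 2.1. Conformal perimeter and conjugate functions

We use the following classical facts [6, Theorems 3.10 and 3.11]. A function $f\in\mathbf H^1$ has $f'\in\mathbf H^1$ if and only if its boundary values agree almost everywhere with a function of bounded variation. In that case $f$ is continuous on $\overline{\mathbb D}$ and absolutely continuous on the circle, with total variation $2\pi\|f'\|_{\mathbf H^1}$.

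Let $\mathcal H$ and $\mathcal H_{\mathbb R}$ be the Hilbert transforms on $\mathbb T$ and on $\mathbb R$. Suppose $r$ is absolutely continuous and vanishes outside an interval $I$ of length less than $2\pi$. We regard $r$ as a function on $\mathbb T$ as well. The partial fraction expansion of the cotangent gives
$$
\mathcal Hr'(t)=\sum_{n\in\mathbb Z}\mathcal H_{\mathbb R}r'(t+2\pi n).\tag{2.1}
$$
Outside $\overline I$ we have $\mathcal H_{\mathbb R}r'(t)=-\frac1\pi\int r(s)(t-s)^{-2}ds$. Hence
$$
\int_{\mathbb R\setminus I}|\mathcal H_{\mathbb R}r'|\le\delta_I(r):=\int_I\frac{|r(s)|}{\operatorname{dist}(s,\partial I)}\,ds .
$$
Together with (2.1), this yields
$$
\int_{\mathbb T\setminus I}|\mathcal Hr'|\le\delta_I(r),\qquad
\|\mathcal H_{\mathbb R}r'\|_{L^1(\mathbb R)}\le\int_I|\mathcal Hr'|+2\delta_I(r).\tag{2.2}
$$

### 2.2. The entropy of a law

For $k\in\mathbb Z$ set
$$
\theta_k=\frac{2^k}{1+2^k},\qquad \omega_k=\theta_{k+1}-\theta_k,\qquad J_k=\bigl(Q(\theta_k),Q(\theta_{k+1})\bigr),\qquad d_k=|J_k|.
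$$
Then $\omega_k\asymp2^{-|k|}$ and $\frac12\le\omega_{k+1}/\omega_k\le2$. The intervals $J_k$ are disjoint and cover $(a,b)$ up to a countable set. Omitting the empty ones, define
$$
\boxed{\ \mathcal E(\mu)=\sum_{k\in\mathbb Z}\int_{J_k}\log^+\frac{\omega_k}{d_k\,\rho(x)}\,dx\in[0,\infty].\ }\tag{2.3}
$$
Spreading the mass $\omega_k$ uniformly over $J_k$ would give the density $\omega_k/d_k$. Thus $\mathcal E$ measures how far $\rho$ falls below this local benchmark. Under dilations it scales as a length.

### 2.3. Two analytic tools

The first lemma says that a function can spend little time in a large set of values only if its conjugate has large variation. No monotonicity is assumed.

**Lemma 2.1.** $\dagger$ *Let $w=\ell+r$, where $\ell:\mathbb R\to\mathbb R$ is affine with slope $\beta\ne0$, and $r$ is real, Lipschitz and compactly supported. For every bounded Borel set $B\subset\mathbb R$ and every $T>0$,*
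$$
T|B|\le\frac\pi2\|\mathcal H_{\mathbb R}r'\|_{L^1(\mathbb R)}+e^T|\beta|\,|w^{-1}(B)|.
$$

For monotone $w$, this comes from M. Riesz's argument with $\Phi\log\Phi$ for the converse of Zygmund's theorem (see [6, Chapter 4]). We use that argument again in §3.3. For sharp forms of Zygmund's inequality, see Pichorides [11] and Essén, Shea and Stanton [7]. The general case is reduced to the monotone one by passing to a starlike domain. Projections of harmonic measure for such domains, and their link with Szegő's condition, were studied by Rashkovskii [12], following Levin.

**Lemma 2.2.** $\dagger$ *Let $f$ be nonconstant with $f'\in\mathbf H^1$. Put $u(t)=\operatorname{Re}f(e^{it})$ and $P=2\pi\|f'\|_{\mathbf H^1}$. There is a lower semicontinuous $N:\mathbb T\to(0,\infty]$ such that $\int_{\mathbb T}N\le CP$, $|u'|\le N$ almost everywhere, and*
$$
|u(s)-u(t)|\le\max\{N(s),N(t)\}\,|s-t|,\tag{2.4}
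$$
$$
\int_A|u(s)-u(t)|\,ds\le CN(t)|A|^2\quad\text{for every closed arc }A\ni t.\tag{2.5}
$$

This is a circle version of known pointwise estimates for Hardy–Sobolev functions; see Koskela and Saksman [10]. We include a proof, which uses Hajłasz's chaining argument [9].

## 3. Existence of a conformal-perimeter minimizer

### 3.1. Existence theorem

**Theorem 3.1** (Existence and size of the minimum). *The following are equivalent.*

1. *The infimum $m_{\rm c}(\mu)$ is finite and attained.*
2. *Some $U\in\mathcal C(\mu)$ has finite conformal perimeter.*
3. *$\operatorname{Per}_{\rm c}(U^G_\mu)<\infty$.*
4. *$\mathcal E=\mathcal E(\mu)<\infty$.*

*When they hold,*
$$
\frac4\pi\mathcal E-C\sqrt{d\,\mathcal E}\ \le\ m_{\rm c}(\mu)\ \le\ \operatorname{Per}_{\rm c}(U^G_\mu)\ \le\ \frac4\pi\mathcal E+\frac4\pi\,d\log\Bigl(1+\frac{\mathcal E}d\Bigr)+Cd.\tag{3.1}
$$

*Proof.* The implication (1)⇒(2) is trivial, and (3)⇒(1) follows from Theorem A. Proposition 3.5 below gives (4)⇒(3) and the last inequality in (3.1). Proposition 3.4 gives (2)⇒(4), together with
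$$
m_{\rm c}\ge\tfrac4\pi\mathcal E-C\sqrt{d\,m_{\rm c}}.
$$
This implies the first inequality in (3.1) if $m_{\rm c}\le\frac4\pi\mathcal E$. Otherwise that inequality is obvious. ∎

**Corollary 3.2.** *For every $U\in\mathcal C(\mu)$,*
$$
\operatorname{Per}_{\rm c}(\mathfrak B(U))\le\operatorname{Per}_{\rm c}(U)+C\sqrt{d\,\operatorname{Per}_{\rm c}(U)}.
$$
*In particular, among laws of finite entropy, the ratio $\operatorname{Per}_{\rm c}(U^G_\mu)/m_{\rm c}(\mu)$ is bounded by an absolute constant and tends to $1$ as $m_{\rm c}(\mu)/d\to\infty$.*

*Proof.* Combine Propositions 3.4 and 3.5 with $\operatorname{Per}_{\rm c}(U)\ge2d$. ∎

**Corollary 3.3** (Szegő's condition). *If $\log^+(1/\rho)\in L^1(a,b)$, then $m_{\rm c}(\mu)<\infty$. Conversely, if $m_{\rm c}(\mu)<\infty$, then $\log^+(1/\rho)$ is locally integrable on $(a,b)$. For laws with $\log\bigl(F(1-F)\bigr)\in L^1(a,b)$,*
$$
m_{\rm c}(\mu)<\infty\iff\int_a^b\log\rho(x)\,dx>-\infty .
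$$

*Proof.* On $J_k$ we have $\omega_k\asymp F(1-F)$ and
$$
\log^+\frac1\rho-\log^+\frac d{\omega_k}\le\log^+\frac{\omega_k}{d_k\rho}\le\log^+\frac1\rho+\frac{\omega_k}{d_k}.
$$
Integrate, sum over $k$, and apply Theorem 3.1. ∎

### 3.2. Necessity of the entropy condition

**Proposition 3.4.** *Let $f$ be analytic in $\mathbb D$, not necessarily univalent, with $P=2\pi\|f'\|_{\mathbf H^1}<\infty$. If $u(t)=\operatorname{Re}f(e^{it})$ has law $\mu$, then*
$$
\mathcal E(\mu)\le\frac\pi4P+C\sqrt{dP}.
$$

We cut $u$ into pieces by Calderón–Zygmund truncation, as in Coifman's atomic decomposition [4], and apply Lemma 2.1 to each piece. To keep the constant $\pi/4$, the two truncation levels are taken far apart.

*Proof.* Take $N$ from Lemma 2.2, and put $K_\lambda=\{N\le\lambda\}$ and $O_\lambda=\{N>\lambda\}$. These sets are respectively compact and open.

*Step 1. Two thresholds.* For $x\in[a,b]$ let
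$$
\nu(x)=\min\{N(t):u(t)=x\},
$$
so that $\{\nu\le\lambda\}=u(K_\lambda)$. By (2.4), $u$ is $\lambda$-Lipschitz on $K_\lambda$. Every Borel set $E\subset u(K_\lambda)$ therefore satisfies $|E|\le\lambda|u^{-1}(E)|=2\pi\lambda\mu(E)$. Letting $\lambda$ run over the positive rationals, we obtain
$$
1/\rho\le2\pi\nu\quad\text{almost everywhere on }[a,b].\tag{3.2}
$$

Since $u$ has law $\mu$, there are disjoint sets $E_k\subset\mathbb T$ with $|E_k|=2\pi\omega_k$ on which $Q(\theta_k)\le u\le Q(\theta_{k+1})$. Level sets corresponding to atoms are split as needed. Put
$$
n_k=\int_{E_k}N,\qquad \kappa(x)=\frac{n_{k-1}+n_{k+1}}{\pi\omega_k}\quad(x\in J_k).
$$
For $x\in J_k$, the averages of $N$ over $E_{k-1}$ and $E_{k+1}$ are at most $\kappa(x)$. Hence
$$
\text{there are }t^-,t^+\in K_{\kappa(x)}\text{ with }u(t^-)<x<u(t^+).\tag{3.3}
$$
By (3.2), almost everywhere on $J_k$,
$$
\frac{\omega_k}{d_k\rho}\le\frac\nu\kappa\cdot\frac{2(n_{k-1}+n_{k+1})}{d_k}.
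$$
Using $\log^+y\le\sqrt y$, the Cauchy–Schwarz inequality and $\sum n_k\le CP$, we get
$$
\mathcal E(\mu)\le\int_a^b\log^+\frac\nu\kappa\,dx+C\sqrt{dP}.\tag{3.4}
$$

*Step 2. Truncation.* Define
$$
\Psi(\lambda)=\frac1\lambda\int_{\mathbb T}\min(N,\lambda)^2 .
$$
Then
$$
\lambda|O_\lambda|\le\Psi(\lambda),\qquad\int_0^\infty\Psi(\lambda)\frac{d\lambda}\lambda=2\int_{\mathbb T}N\le CP.\tag{3.5}
$$
Fix $T>0$ and a level $\lambda$ for which $K_\lambda$ has at least two points. Put $\Lambda=e^T\lambda$ and $\Sigma=\Psi(\lambda)+\Psi(\Lambda)$.

Let $u_\lambda$ be the continuous function that equals $u$ on $K_\lambda$ and is affine on each component of $O_\lambda$. It is Lipschitz, with $|u_\lambda'|\le\min(N,\lambda)$ almost everywhere. Define $u_\Lambda$ likewise. For each component $I$ of $O_\lambda$, the function
$$
r_I=(u_\Lambda-u_\lambda)\mathbf 1_I
$$
is Lipschitz. We claim that
$$
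\sum_I\|\mathcal H_{\mathbb R}r_I'\|_{L^1(\mathbb R)}\le\int_{O_\lambda\setminus O_\Lambda}|\mathcal Hu'|+C\Sigma.\tag{3.6}
$$

Apply (2.5) at an endpoint of $I$, on the adjacent subarcs of length $2^{-j}|I|$. The integral of $|u-u_\lambda|$ over such an arc is at most $C\lambda4^{-j}|I|^2$. Summing over $j\ge0$ and both endpoints gives
$$
\delta_I\bigl((u-u_\lambda)\mathbf 1_I\bigr)\le C\lambda|I|.\tag{3.7}
$$
The same estimate holds at level $\Lambda$. Each component $I'$ of $O_\Lambda$ lies in some $I$, and $\operatorname{dist}(\cdot,\partial I)\ge\operatorname{dist}(\cdot,\partial I')$ on $I'$. Writing $u_\Lambda-u_\lambda=(u-u_\lambda)-(u-u_\Lambda)$, we obtain $\sum_I\delta_I(r_I)\le C\Sigma$.

The series $\sum r_I'=(u_\Lambda-u_\lambda)'$ converges in $L^1$. By Kolmogorov's weak-type inequality we may apply $\mathcal H$ term by term, with convergence in measure. The two inequalities in (2.2) then give
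$$
\sum_I\|\mathcal H_{\mathbb R}r_I'\|_{L^1(\mathbb R)}\le\int_{O_\lambda}|\mathcal H(u_\Lambda-u_\lambda)'|+C\Sigma .
$$
The integral on the right is at most
$$
\int_{O_\lambda\setminus O_\Lambda}|\mathcal Hu'|+\int_{K_\Lambda}|\mathcal H(u-u_\Lambda)'|+\int_{O_\Lambda}|\mathcal Hu_\Lambda'|+\int_{O_\lambda}|\mathcal Hu_\lambda'|.
$$
For the second term, decompose $u-u_\Lambda$ over the components of $O_\Lambda$. Then (2.2) and (3.7) bound it by $C\Lambda|O_\Lambda|$. The fourth term is at most $|O_\lambda|^{1/2}\|u_\lambda'\|_{L^2}\le\Psi(\lambda)$, and the third is at most $\Psi(\Lambda)$ for the same reason. This proves (3.6).

*Step 3. Values between the thresholds.* Let
$$
B_\lambda=\{x:\ \kappa(x)\le\lambda,\ \nu(x)>e^T\lambda\}.
$$
Suppose this set is nonempty, so that Step 2 applies by (3.3). For each component $I$ of $O_\lambda$, let $B_I$ consist of the points of $B_\lambda$ lying strictly between the values of $u$ at the endpoints of $I$.

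If $x\in B_\lambda$, then $u_\lambda$ takes the value $x$ on each of the two arcs joining the points $t^\pm$ in (3.3). It does not take this value on $K_\lambda$. Thus $x$ belongs to at least two of the sets $B_I$, and
$$
\sum_I|B_I|\ge2|B_\lambda|.
$$

Suppose $B_I\neq\varnothing$. Extend $u_\lambda|_I$ to an affine function $\ell_I$ on $\mathbb R$. Its slope $\beta$ satisfies $0<|\beta|\le\lambda$. Put $w_I=\ell_I+r_I$.

Outside $I$, the function $w_I$ equals $\ell_I$ and so avoids $B_I$. On $I\cap K_\Lambda$ it equals $u$, and again avoids $B_I$ because $\nu>\Lambda$ on $B_I$. Hence $w_I^{-1}(B_I)\subset I\cap O_\Lambda$, and Lemma 2.1 gives
$$
T|B_I|\le\frac\pi2\|\mathcal H_{\mathbb R}r_I'\|_{L^1(\mathbb R)}+\Lambda|I\cap O_\Lambda|.
$$
Summing over $I$ and using (3.6), we obtain
$$
2T|B_\lambda|\le\frac\pi2\int_{\{\lambda<N\le e^T\lambda\}}|\mathcal Hu'|+C\Psi(\lambda)+C\Psi(e^T\lambda).\tag{3.8}
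$$
This also holds when $B_\lambda$ is empty.

*Step 4. Averaging over the level.* Integrate (3.8) against $d\lambda/\lambda$ on $(0,\infty)$. Since $|\mathcal Hu'|\le|f'|$ almost everywhere, Tonelli's theorem and (3.5) yield
$$
2T\int_a^b\Bigl(\log\frac\nu\kappa-T\Bigr)^+dx\le\frac\pi2TP+CP .
$$
Consequently
$$
\int_a^b\log^+\frac\nu\kappa\,dx\le\frac\pi4P+Td+\frac{CP}T.
$$
Choose $T=\sqrt{P/d}$ and insert the result in (3.4). ∎

### 3.3. Sufficiency of the entropy condition

**Proposition 3.5.** *If $\mathcal E=\mathcal E(\mu)<\infty$, then*
$$
\operatorname{Per}_{\rm c}(U^G_\mu)\le\frac4\pi\mathcal E+\frac4\pi\,d\log\Bigl(1+\frac{\mathcal E}d\Bigr)+Cd .
$$

*Proof.* *Step 1. Passage to a strip.* The hypothesis forces $\rho>0$ almost everywhere on $(a,b)$. The measure $dQ$ is the image under $F$ of Lebesgue measure on $(a,b)$, and $\int_{F^{-1}(E)}\rho\le|E|$ for every Borel set $E$. It follows that $Q$ is absolutely continuous, with $Q'(F(x))=1/\rho(x)$ for almost every $x$.

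For $s\in\mathbb R$ put
$$
\vartheta(s)=\tfrac2\pi\arctan e^s,\qquad p=(Q\circ\vartheta)',\qquad S_k=\vartheta^{-1}\bigl((\theta_k,\theta_{k+1})\bigr).
$$
On $S_k$ we have $\vartheta'=\frac1\pi\sin(\pi\vartheta)\asymp\omega_k$, so $|S_k|\asymp1$. Also $\int_{S_k}p=d_k$. The substitution $x=Q(\vartheta(s))$ gives
$$
\sum_k\int_{S_k}p\log^+\frac p{d_k}\,ds=\mathcal E+O(d).\tag{3.9}
$$

On the strip $|\operatorname{Im}w|<\pi/2$, let $\Gamma(w)=g(\tanh(w/2))$. Then $\operatorname{Re}\Gamma$ is the bounded harmonic function with values $Q(\vartheta(s))$ at $s\pm i\pi/2$, and $\Gamma$ is real on $\mathbb R$. By the Poisson formula for the strip, $\Gamma'$ equals
$$
\Phi(w)=\frac1\pi\int_{\mathbb R}\frac{p(s)}{\cosh(w-s)}\,ds .\tag{3.10}
$$
For $|\eta|<\pi/2$, the function $p_\eta(s)=\operatorname{Re}\Phi(s+i\eta)$ is the convolution of $p$ with a positive probability density.

*Step 2. The estimate on a horizontal line.* In this step, replace $p$ by its restriction to $\bigcup_{|k|\le n}S_k$, with $n$ large enough that it is nonzero. Define $\Phi$ and $p_\eta$ from this restriction by (3.10).

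Now $\operatorname{Re}\Phi>0$, and $\Phi$ decays exponentially at both ends of the strip. By Cauchy's theorem, $\Phi\log\Phi$ has the same integral over all horizontal lines. Taking real parts on the line $\operatorname{Im}w=\eta$ gives
$$
\int\operatorname{Im}\Phi\,\arg\Phi=\int p_\eta\log\frac{|\Phi|}{p_\eta}+\Bigl(\int p_\eta\log p_\eta-\int p_0\log p_0\Bigr).\tag{3.11}
$$
Let $L=\int|\Phi(s+i\eta)|\,ds<\infty$. We estimate the three parts of (3.11), using $\int p_\eta\le d$.

Since $\alpha\sin\alpha\ge\frac\pi2-\pi\cos\alpha$ for $|\alpha|\le\pi/2$, the left side is at least $\frac\pi2L-\pi d$. By Jensen's inequality, the first term on the right is at most $d\log(1+L/d)$.

Jensen's inequality also gives $\int p_\eta\log p_\eta\le\int p\log p$. By (3.10), $\log p_0$ is $1$-Lipschitz, and $p_0\ge d_k/C$ on $S_k$ for $|k|\le n$. Hence
$$
\int p_0\log p_0=\iint\frac{p(s)\log p_0(s+y)}{\pi\cosh y}\,dy\,ds\ge\sum_{|k|\le n}d_k\log d_k-Cd .
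$$
By (3.9), the bracket in (3.11) is therefore at most $\mathcal E+Cd$. Altogether,
$$
\frac\pi2L\le\mathcal E+d\log(1+L/d)+Cd .
$$
Since $\log(1+y)\le y$ and $\pi/2>1$, this first gives $L\le C(\mathcal E+d)$. Substituting back,
$$
L\le L_*:=\frac2\pi\mathcal E+\frac2\pi\,d\log(1+\mathcal E/d)+Cd .
$$

*Step 3. Passage to the boundary.* Let $n\to\infty$. By Fatou's lemma, $\Gamma$ has variation at most $L_*$ on every horizontal line. Now let $\eta\to\pm\pi/2$. On each of the two semicircles, the boundary function of $g$ agrees almost everywhere with a function of variation at most $L_*$. By §2.1, $g'\in\mathbf H^1$, the boundary function is continuous, and $\operatorname{Per}_{\rm c}(U^G_\mu)\le2L_*$. ∎

## 4. A family of distributions where a nonconvex Gross embedding is optimal

**Theorem 4.1.** *For all sufficiently small $\varepsilon>0$, the function*
$$
g(z)=z+\varepsilon\int_0^z(1+\xi^2)^{3/4}\,d\xi
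$$
*is the Gross map of a law $\mu$. The domain $g(\mathbb D)$ is not convex, and it is the unique minimizer of conformal perimeter in $\mathcal C(\mu)$.*

The proof is a second-order expansion near the disc. It is carried out for $\sqrt{f'}$, as in Carleman's proof of the isoperimetric inequality.

*Proof.* Here integrals and norms on $\mathbb T$ refer to $dt/2\pi$.

*Step 1. The domain.* The function $q(t)=\operatorname{Re}g(e^{it})$ is even, and
$$
q'(t)=-\sin t+\varepsilon\operatorname{Re}\bigl(ie^{it}(1+e^{2it})^{3/4}\bigr)=-(1+O(\varepsilon))\sin t .
$$
Indeed, the coefficient of $\varepsilon$ is bounded, is smooth near $0$ and $\pi$, and vanishes at those points. So $q$ decreases on $[0,\pi]$, and $g$ is the Gross map of the law $\mu$ of $q$.

For $z=iy$ with $y\uparrow1$, we have $1+zg''(z)/g'(z)\to-\infty$. Hence $g(\mathbb D)$ is not convex. Nevertheless, $\|g''\|_2\le C\varepsilon$.

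*Step 2. Good competitors are close to $g$.* Let $f=f_U=\sum c_nz^n$, where $U\in\mathcal C(\mu)$ and $\|f'\|_1\le\|g'\|_1$. We must show that $f=g$.

Equality of the laws gives $\|f\|_2^2=\|g\|_2^2=2\operatorname{Var}(\mu)\ge1$. The isoperimetric inequality gives $\sum n|c_n|^2\le\|f'\|_1^2\le1+C\varepsilon$. Therefore
$$
c_1^2\ge2\sum|c_n|^2-\sum n|c_n|^2\ge1-C\varepsilon,\qquad
\|\sqrt{f'}-1\|_2^2=\|f'\|_1-2\sqrt{c_1}+1\le C\varepsilon .
$$
Put
$$
\zeta=\sqrt{f'/g'}-1,\qquad D=\|\zeta\|_2\le C\sqrt\varepsilon,\qquad\phi=f-g,
$$
where the square root is positive at $0$. On $\mathbb T$, write $u=\operatorname{Re}f$ and $h=u-q$. From $\phi'=g'(2\zeta+\zeta^2)$ we get
$$
\|\phi'-2\zeta\|_1\le C\sqrt\varepsilon D,\qquad\|\phi\|_\infty\le CD,\qquad|h'|\le C(|\zeta|+|\zeta|^2).\tag{4.1}
$$

The identity $\|f\|_2=\|g\|_2$ reads $2\operatorname{Re}\langle\phi,g\rangle=-\|\phi\|_2^2$. Since $g=z+O(\varepsilon)$ and $\phi'(0)$ is real, it follows that
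$$
|\zeta(0)|\le|\phi'(0)|\le C\sqrt\varepsilon D .
$$
Thus $\phi$ differs from the primitive of $2(\zeta-\zeta(0))$ vanishing at $0$ by $O(\sqrt\varepsilon D)$, uniformly. That primitive has $\mathbf H^2$ norm at most $D$, because integration divides each coefficient by at least $2$. Hence
$$
\|h\|_2^2=\tfrac12\|\phi\|_2^2\le\bigl(\tfrac12+C\sqrt\varepsilon\bigr)D^2.\tag{4.2}
$$

*Step 3. Expansion of the perimeter.* Since $|1+\zeta|^2=\operatorname{Re}\bigl((1+\zeta)^2\bigr)+2(\operatorname{Im}\zeta)^2$,
$$
\|f'\|_1-\|g'\|_1=\int\operatorname{Re}\Bigl(\frac{|g'|}{g'}\phi'\Bigr)+2\int|g'|(\operatorname{Im}\zeta)^2 .
$$
The last term is at least $(1-C\varepsilon)D^2$, because $2\|\operatorname{Im}\zeta\|_2^2=D^2-\zeta(0)^2$.

Write the unit tangent $ie^{it}g'/|g'|$ as $X+iY$. The first term equals $\int(Xh'+Y\mathcal Hh')=\int\chi h$, where $\chi=\mathcal HY'-X'$ is even. Therefore
$$
0\ge\int\chi h+(1-C\varepsilon)D^2.\tag{4.3}
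$$

We have $X+iY=ie^{it}+O(\varepsilon)$ in $W^{1,2}(\mathbb T)$, and also in $C^4$ on $\{|\cos t|\ge1/8\}$. The kernel of $\mathcal H$ is smooth off the diagonal. So $\chi-2q$ is $O(\varepsilon)$ in $L^2(\mathbb T)$, and in $C^2$ on $\{|\cos t|\ge1/4\}$. An even cutoff gives
$$
\chi=2q+\chi_1+\chi_2,\qquad\|\chi_1\|_{C^2}+\|\chi_2\|_2\le C\varepsilon,
$$
where $\chi_1,\chi_2$ are even and $\chi_2$ is supported in $\{|\cos t|\le1/2\}$.

*Step 4. Use of the prescribed law.* For an absolutely continuous function $\varphi$, we have $\int\varphi(u)=\int\varphi(q)$. Hence
$$
\int\varphi'(q)h=-\int R_\varphi,\qquad R_\varphi=\varphi(u)-\varphi(q)-\varphi'(q)h,
$$
whenever $\varphi'(q)$ is integrable. The choice $\varphi(x)=x^2$ gives $\int2qh=-\|h\|_2^2$.

Write $\chi_j=\varphi_j'(q)$. Since $\chi_1$ is even and periodic, $|\chi_1'|\le C\varepsilon|\sin t|$. So $\varphi_1'$ is $C\varepsilon$-Lipschitz on $[a,b]$, and $|\int\chi_1h|\le C\varepsilon D^2$.

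For $\varphi=\varphi_2$, extend $\varphi'$ by zero. It has $L^2$ norm $O(\varepsilon)$ and support in $|x|\le\frac12+C\varepsilon$. Set
$$
M(t)=\int_{|y|\le\|h\|_\infty}|\varphi'(q(t)+y)|\,dy,\qquad E(t)=\int_{q(t)}^{u(t)}\bigl(\varphi(x)-\varphi(q(t))\bigr)dx .
$$
Then $|\varphi(u)-\varphi(q)|\le M$ and $|E|\le CDM$. The functions $M$, $E$ and $R_\varphi$ vanish where $|\cos t|\ge3/4$, and $|q'|\ge1/2$ elsewhere. The Cauchy–Schwarz and Minkowski inequalities give $\|M\|_\infty\le C\varepsilon$ and $\|M\|_2\le C\varepsilon D$.

The function $E$ is absolutely continuous, with $E'=(\varphi(u)-\varphi(q))h'+R_\varphi q'$. Divide by $q'$, integrate by parts and use (4.1):
$$
\Bigl|\int R_\varphi\Bigr|\le C\int|E|\,|q''|+C\int M\,(|\zeta|+|\zeta|^2)\le C\varepsilon D^2 .
$$
Thus $\int\chi h\ge-\|h\|_2^2-C\varepsilon D^2$. With (4.2) and (4.3), this gives $0\ge(\frac12-C\sqrt\varepsilon)D^2$. For small $\varepsilon$ we conclude that $D=0$, that is, $f=g$. ∎

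## 5. Illustrations

### 5.1. Log-concave laws

If $\mu$ is log-concave, then $\rho\circ Q$ is positive and concave on $(0,1)$, because its derivative $(\log\rho)'\circ Q$ is nonincreasing. Such a function varies by a factor of at most $2$ on each $(\theta_k,\theta_{k+1})$. Hence $\mathcal E(\mu)\le d\log2$, and a minimizer exists with perimeter at most $Cd$.

This covers $\rho(x)=c\exp\bigl(-1/(1-x^2)\bigr)$ on $(-1,1)$, for which the logarithmic test of [2] fails. So the tail assumption in the last part of Corollary 3.3 cannot be dropped.

### 5.2. A positive density and a bounded Gross domain do not suffice

Let $A_n$ be the set of $\theta\in(0,1)$ for which $2^n\theta$ has fractional part less than $2^{-n}$. Define a centered law by
$$
Q'=1+\sum_{n\ge1}n^{-2}2^n\mathbf 1_{A_n}.
$$
It is absolutely continuous, with $0<\rho\le1$ almost everywhere on $[a,b]$. Every interval $I\subset(0,1)$ satisfies $2^n|A_n\cap I|\le2\sqrt{|I|}$. So $Q$ is Hölder continuous and $U_\mu^G$ is bounded.

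The necessary conditions of [2] therefore hold. However, on every such interval,
$$
\int_{Q(I)}\log\frac1\rho\,dx=\int_IQ'\log Q'\ge\sum_{n\ge1}\frac{2^n|A_n\cap I|}{n^2}\log^+\frac{2^n}{n^2}=\infty .
$$
By Corollary 3.3, $m_{\rm c}(\mu)=\infty$.

### 5.3. The logarithmic term in (3.1) is sharp

For $0<\delta\le1/2$, take $\Gamma'(w)=c(\cosh w)^{\delta-1}$ and $\Gamma(0)=0$, with $c>0$ chosen so that $d=2$. The image of the strip is a rhombus whose sides make the angle $\pi\delta/2$ with the vertical. It is a bounded convex Gross domain, hence the minimizer for its law by [2, Theorem 5.1]. Thus
$$
m_{\rm c}=\frac4{\sin(\pi\delta/2)}=\frac8{\pi\delta}+O(1).
$$
In the notation of §3.3, $p(s)=\gamma|\sinh s|^{\delta-1}$ with $\gamma=\delta+O(\delta^2)$. We have $d_{-1}=d_0\asymp1$, and $p\asymp d_k$ on $S_k$ for all other $k$. By (3.9),
$$
\mathcal E=2\int_0^1p\log p\,ds+O(1)=\frac2\delta-2\log\frac1\delta+O(1).
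$$
Therefore
$$
m_{\rm c}=\frac4\pi\mathcal E+\frac4\pi\,d\log\Bigl(1+\frac{\mathcal E}d\Bigr)+O(d)\qquad(\delta\to0).
$$
Neither coefficient $4/\pi$ in the upper bound can be lowered.

## 6. Concluding remarks and open problems

Theorem 3.1 decides from the law alone whether a finite-perimeter minimizer exists. The Hausdorff length of $\partial U$ lies between $\frac12\operatorname{Per}_{\rm c}(U)$ and $\operatorname{Per}_{\rm c}(U)$ (see [2, Proposition 2.1]), so the same criterion governs embeddings of finite geometric perimeter.

Since Proposition 3.4 does not use univalence, $\mathcal E(\mu)<\infty$ also characterizes the centered nondegenerate laws of functions whose derivative lies in $\operatorname{Re}\mathbf H^1$. The corresponding problem for $\operatorname{Re}\mathbf H^1$ itself was solved by Davis [5].

**The lower remainder.** We have not shown that the term $\sqrt{d\,\mathcal E}$ in (3.1) is optimal. Can it be replaced by $d\log(2+\mathcal E/d)$?

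**The cost of symmetrization.** The supremum of $\operatorname{Per}_{\rm c}(\mathfrak B(U))/\operatorname{Per}_{\rm c}(U)$ over finite-perimeter domains exceeds $1$ by [2, §4] and is finite by Corollary 3.2. Its value is unknown.

**Exact optimality.** Theorem 4.1 shows that convexity does not characterize the optimal Gross domains. A characterization is still missing, and the questions of [2] on uniqueness and boundary regularity of general minimizers are not addressed here.

## 7. Appendix: Proofs of the technical tools

*Proof of Lemma 2.1.* *Step 1. Reductions.* After an affine change of values, we may take $\ell(t)=t$. By inner regularity, we may take $B$ compact. Replacing $w(t)$ by $w(Rt)/R$ and $B$ by $B/R$ divides all three terms by $R$. So we may assume that $B$, $\operatorname{supp}r$ and $w(\operatorname{supp}r)$ lie in $(-\pi,\pi)$.

Extend $r$ periodically. This leaves $w^{-1}(B)$ unchanged, and by (2.1),
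$$
L:=\int_{\mathbb T}|\mathcal Hr'|\le\|\mathcal H_{\mathbb R}r'\|_{L^1(\mathbb R)}.
$$
Passing to Fejér means of $r$ does not increase $L$. The resulting functions $w_n$ converge uniformly to $w$, so $\limsup|w_n^{-1}(B)|\le|w^{-1}(B)|$ by compactness of $B$. It therefore suffices to prove
$$
T|B|\le\frac\pi2L+e^T|w^{-1}(B)|\tag{7.1}
$$
when $r$ is a trigonometric polynomial and $B\subset(-\pi,\pi)$.

Let $W(z)=z+\sum_{n=0}^m\gamma_ne^{inz}$ be the entire function equal to $w+i\mathcal Hr$ on $\mathbb R$. On the upper half-plane $\mathbb C_+$, the difference $W(z)-z$ is bounded. Moreover, $W$ is injective where $\operatorname{Im}z$ is large.

*Step 2. The region visible from infinity.* Let $\psi$ be the inverse of $W$ on a high half-plane. Continue $\psi$ down each vertical line $\operatorname{Re}z=x$ for as long as it remains holomorphic with values in $\mathbb C_+$. The continuation stops at a height $Y(x)$, and $Y$ is bounded and $2\pi$-periodic.

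As $y\downarrow Y(x)$, the lifted path $\psi(x+iy)$ stays bounded, and its cluster points lie in the discrete set $W^{-1}(x+iY(x))$. It therefore converges. Its limit is a real point or a critical point of $W$.

Continuation along a compact segment extends to a neighborhood of that segment. Hence
$$
V=\{x+iy:y>Y(x)\}
$$
is open, and $\psi:V\to\mathbb C_+$ is holomorphic with $W\circ\psi=\mathrm{id}$.

Call $x$ *regular* if it is neither a critical value of $w$ nor the real part of a critical value of $W|_{\mathbb C_+}$. Only finitely many $x$ in each period are not regular, and we remove them from $B$. For regular $x$, the lifted path meets $\mathbb R$ transversally. So $Y$ is smooth near $x$, and $\psi$ extends continuously to the graph of $Y$ there, with real values.

*Step 3. The variation of $Y$ over a period is at most $L$.* We first show that, for every $x$, the lifted path can be prolonged inside $\{\operatorname{Re}W=x\}$ to a real point $t$ with $\operatorname{Im}W(t)\le Y(x)$, and also to one with $\operatorname{Im}W(t)\ge Y(x)$.

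If the path already ends on $\mathbb R$, there is nothing to do. At a critical point, the level set has at least two branches on which $\operatorname{Im}W$ increases and at least two on which it decreases. Leave along an unused branch of the desired kind, and keep $\operatorname{Im}W$ monotone through any further critical points.

A descending path reaches $\mathbb R$, because $\operatorname{Im}W$ is bounded below on $\mathbb C_+$. An ascending path that failed to reach $\mathbb R$ would rejoin the original lifted path in the region where $W$ is injective. The level set would then contain a Jordan curve, contrary to the maximum principle.

Now take $x_1<\dots<x_n<x_{n+1}=x_1+2\pi$, and let $s_j$ be the sign of $Y(x_{j+1})-Y(x_j)$, with $s_0=s_n$. Choose the endpoints $t_j$ so that
$$
(s_{j-1}-s_j)\bigl(\operatorname{Im}W(t_j)-Y(x_j)\bigr)\ge0,
$$
and put $t_{n+1}=t_1+2\pi$. The corresponding paths join infinity to $\mathbb R$ and lie in distinct level sets. They are thus disjoint, and $t_1<\dots<t_{n+1}$. Summation by parts gives
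$$
\sum_{j=1}^n|Y(x_{j+1})-Y(x_j)|\le\sum_{j=1}^ns_j\bigl(\operatorname{Im}W(t_{j+1})-\operatorname{Im}W(t_j)\bigr)\le L .
$$

*Step 4. Riesz's inequality for $V$.* The domain $\{0\}\cup\exp(iV)$ is bounded and starlike. Let $G$ be a Riemann map onto it with $G(0)=0$, and put $\Phi(\xi)=\xi G'(\xi)/G(\xi)$. Then $\operatorname{Re}\Phi>0$ and $\Phi(0)=1$. The function $W_1(z)=-i\log G(e^{iz})$ maps $\mathbb C_+$ conformally onto $V$. The difference $W_1(z)-z$ is bounded and periodic, and $W_1'(z)=\Phi(e^{iz})$.

In each period, $\partial V$ consists of finitely many rectifiable arcs. So $W_1$ extends continuously to $\mathbb R$ and traces the graph of $Y$ from left to right. At a nonregular $x$, it moves vertically from $Y(x-)$ to $Y(x)$ and then to $Y(x+)$. By Step 3 and §2.1,
$$
\Phi\in\mathbf H^1,\qquad\int_{\mathbb T}|\operatorname{Im}\Phi|\le L .
$$
On each circle $|\xi|=R<1$, the mean of $\Phi\log\Phi$ is zero. Hence
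$$
\int\operatorname{Re}\Phi\,\log\operatorname{Re}\Phi\le\int\operatorname{Re}\Phi\,\log|\Phi|=\int\operatorname{Im}\Phi\,\arg\Phi\le\frac\pi2L .
$$
Let $p=(\operatorname{Re}W_1)'\ge0$ on $\mathbb R$. Since $\int_{\mathbb T}p=2\pi$, Fatou's lemma gives
$$
\int_{\mathbb T}(p\log p-p+1)\le\frac\pi2L .
$$
The integrand is nonnegative and at least $Tp-e^T$. The set $A=\{s\in\mathbb R:\operatorname{Re}W_1(s)\in B\}$ lies within one period, and $\int_Ap=|B|$. Therefore
$$
T|B|\le\frac\pi2L+e^T|A|.
$$

*Step 5. Comparison of measures.* The map $\sigma=\psi\circ W_1$ sends $\mathbb C_+$ into itself, and $\sigma(z)-z$ is bounded. The maximum principle gives $\operatorname{Im}\sigma(z)\ge\operatorname{Im}z$.

Near each point of $A$, $\sigma$ has continuous real boundary values. It extends by reflection, and the last inequality gives $\sigma'\ge1$ there. On $A$ we have $w\circ\sigma=\operatorname{Re}W_1$, and $\operatorname{Re}W_1$ takes each regular value once. So $\sigma$ maps $A$ injectively into $w^{-1}(B)$, and $|A|\le|w^{-1}(B)|$. This proves (7.1). ∎

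*Proof of Lemma 2.2.* Let
$$
N_0(t)=2\sup\{|f'(z)|:|z-e^{it}|<4(1-|z|)\}.
$$
This function is positive and lower semicontinuous, and $|u'|\le N_0$ almost everywhere. The Hardy–Littlewood nontangential maximal theorem gives $\int N_0\le CP$.

If $0<\delta=|s-t|\le\pi$, the point $z=(1-\delta/4)e^{i(s+t)/2}$ is within $3\delta/4$ of both $e^{is}$ and $e^{it}$. The segments from $z$ to these two points lie in the respective approach regions. Integrating $f'$ along them proves (2.4) with $N_0$ in place of $N$.

Define
$$
N(t)=\sup_{A\ni t}\Bigl(\frac1{|A|}\int_AN_0^{2/3}\Bigr)^{3/2},
$$
where $A$ runs over open arcs. Then $N$ is lower semicontinuous and $N\ge N_0$. The maximal theorem in $L^{3/2}$ gives $\int N\le CP$.

To prove (2.5), suppose $m=N(t)<\infty$, and let $A$ be a closed arc containing $t$. For $j\ge0$, the set $A_j=\{s\in A:N_0(s)\le2^jm\}$ is closed and contains $t$. Chebyshev's inequality gives $|A\setminus A_j|\le2^{-2j/3}|A|$. Thus every point of $A_{j+1}$ is within $2^{-2j/3}|A|$ of $A_j$, and (2.4) for $N_0$ yields
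$$
\sup_{A_{j+1}}|u-u(t)|\le\sup_{A_j}|u-u(t)|+2^{1+j/3}m|A| .
$$
The supremum over $A_0$ is at most $m|A|$, so the supremum over $A_j$ is at most $C2^{j/3}m|A|$. Therefore
$$
\int_A|u-u(t)|\le Cm|A|^2\sum_{j\ge0}2^{j/3}\,2^{-2j/3}\le Cm|A|^2 .\qquad∎
$$
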